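\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Uset}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\itm}[1]{\smallbreak\noindent\textup{#1}\ \ }

\title{Speed Limits for Quasi-Stochastic Optimization\\ in Two Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking control and policy gradient methods tune $d$ parameters of a stable dynamical system from a scalar measure of performance. They can be cast as two timescale quasi-stochastic approximation, with the system as the fast variable. This paper determines how slow the slow timescale must be. Suppose that the system forgets its initial condition at rate $\beta$, and that the applied parameter is to approach the optimizer like $e^{-\kappa\beta t}$. For Lipschitz systems, the best exponent over all deterministic algorithms is $\kappa=(2+o(1))\log d/d^2$. This limits every guarantee that uses only the size of the transient. For smooth systems the best exponent has exact order $1/d$, and is attained by sinusoidal probing with extrapolation in frequency. The sharp constant rests on a lower bound for solving a positive definite linear system from adaptive linear measurements.
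\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic approximation (SA) finds the root of a vector field by following noisy samples of it \cite{RM}. In gradient-free optimization and reinforcement learning the noise is injected by the designer, who may replace it with a mixture of sinusoids. The result is quasi-stochastic approximation (QSA) \cite{CSRL}. Its squared error can approach $O(t^{-4})$, against $O(t^{-1})$ for SA \cite{LM22}.

Lauand and Meyn \cite{LM24} extend this theory to the two timescale system
\begin{equation}
\ddt\Theta_t=a_t\,g(\Theta_t,\Lambda_t,\xi_t),\qquad
\ddt\Lambda_t=\beta\,h(\Theta_t,\Lambda_t,\xi_t),
\label{e:QSA}
\end{equation}
in which $\xi$ is the probing signal, $a_t$ vanishes polynomially and $\beta$ is fixed. From a negative Lyapunov exponent for the fast variable they obtain $\|\Theta_t-\theta^\beta\|=O(a_t)$. The limit $\theta^\beta$ is in general not the desired solution.

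In extremum seeking control (ESC) and policy optimization, the fast variable includes the state of a \emph{plant} that can be neither reset nor accelerated:
\begin{equation}
\ddt\Lambda_t=\beta\,h(U_t,\Lambda_t),\qquad Y_t=c(U_t,\Lambda_t).
\label{e:plant}
\end{equation}
The input $U_t\in\R^d$ is the parameter actually applied, probing included. The scalar $Y_t$ is observed, and $h$ and $c$ are unknown. A constant input $\theta$ leads to an equilibrium $\lambda^*(\theta)$. The aim is to operate at the minimizer $\theta^*$ of
\[
\Gamma(\theta):=c(\theta,\lambda^*(\theta)).
\]

The question addressed here is how fast this can be done by any algorithm. We look for the largest $\kappa$ for which one can guarantee
\begin{equation}
\|U_t-\theta^*\|\le B\,e^{-\kappa\beta t},\qquad t\ge0 .
\label{e:goal}
\end{equation}
Then $1/\kappa$ is the smallest possible ratio between the two timescales.

Two approaches to \eqref{e:QSA} are distinguished in \cite{LM24}.

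\itm{\emph{1. Singular perturbations.}} The observation is written $Y_t=\Gamma(U_t)+\text{error}$. The error is bounded using stability of the plant and Lipschitz continuity.

\itm{\emph{2. Parameter dependent noise.}} The steady-state response to the probing signal is retained. It defines a mean vector field $\bar g_0$, which depends on the probing frequencies.

\smallbreak
It is shown in this paper that the two lead to different optimal rates, and that their ratio is of order $d/\log d$.

\head{Contributions}

\itm{(i)} Theorem~\ref{t:lip} identifies the optimal exponent for Lipschitz plants, including its leading constant:
\[
\kappa_{\rm Lip}(d)=\frac{2\log d+O(\log\log d)}{d^2}.
\]
The converse allows continuous observation and arbitrarily fast probing. For each algorithm it produces one fixed plant, of order $d+1$ and with a quadratic objective.

\itm{(ii)} Theorem~\ref{t:smooth} identifies the exact order for smooth plants:
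\[
\frac1{50\,d}\le\kappa_{\rm sm}(d)\le\frac1d .
\]
The algorithm treats the bias in $\bar g_0$ as an analytic function of frequency. It removes this bias by an extrapolation that remains valid while the parameter estimate changes.

\itm{(iii)} The constant in (i) comes from Theorem~\ref{t:linear}. To solve a positive definite system $Hx=b$ to high accuracy, one needs $(\frac12-o(1))d^2$ adaptive linear measurements of $H$. This is asymptotically the cost of reading the whole matrix.

\smallbreak
The results concern deterministic algorithms and noise-free observations. The factor $B$ in \eqref{e:goal} depends on $d$ and is not optimized.

\head{Literature Survey}
Stability of ESC for dynamic plants was established by singular perturbation arguments in \cite{KW,TNM}. Sampled-data schemes, which hold the input and wait for the plant to settle, are treated in \cite{TP,KNTM}. Asymptotic convergence to the optimizer is proved in \cite{HJ}. Exponential convergence is the subject of \cite{YDK}, where the result for dynamic plants is local and all rates are taken sufficiently small. Bounds with explicit dependence on the dimension, and polynomial decay in time, appear in \cite{HBHDG}. Faster schemes exist for plants with special structure \cite{MM,GD}. None of these papers gives a limit that applies to all algorithms. That the stationary points of ESC are governed by the frequency response of the linearized plant is shown in \cite{TJ}.

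For static objectives, lower bounds by a resisting oracle go back to \cite{NY}. Recent bounds for exact function values, which cover randomized methods, are found in \cite{Dorn,ZZQL}. The first of these also regards a function value as a linear measurement of the Hessian. These works concern the order of the query complexity. Theorem~\ref{t:linear} requires the leading constant, for matrices arbitrarily close to the identity.

Several classical ideas are used. The algorithm behind (i) is Newton's method with an outdated Hessian, whose efficiency was studied by Shamanskii and Brent \cite{Sham,Brent}. The algorithm behind (ii) builds on Richardson extrapolation. Step~2 of the proof of Theorem~\ref{t:linear} is a quantitative form of an argument of Flanders \cite{Flanders}. The bound $\kappa_{\rm sm}\le1/d$ is included to show that the algorithm has optimal order. It is a multi-input relative of the identification bounds in \cite{ZLW}, and its proof uses a recursion of the kind found in matrix Pad\'e approximation \cite{BL}.

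\head{Organization}
Section~\ref{s:main} contains the assumptions, the main results, and the proof of (iii). Section~\ref{s:ex} presents the plants used in the two converses, and the algorithm for smooth plants. Section~\ref{s:conc} lists open problems. The remaining proofs are in the Appendix.

\section{Speed Limits in Two Timescales}
\label{s:main}

\subsection{Assumptions}

Inputs are measurable and take values in $\Uset=\{\theta\in\R^d:\|\theta\|\le2\}$. A plant is a triple $(h,c,\Lambda_0)$ whose state dimension $N$ is finite, arbitrary and unknown. The function $h$ is Lipschitz. No bound is placed on its Lipschitz constant, so stiff modes are allowed. A constant $L\ge3$ is fixed throughout.

\head{(A1)} For any two inputs and initial states, the solutions of \eqref{e:plant} satisfy
\[
\|\Lambda_t-\Lambda'_t\|\le Le^{-\beta t}\|\Lambda_0-\Lambda_0'\|
+L\beta\int_0^te^{-\beta(t-s)}\|U_s-U'_s\|\,ds .
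\]
Hence the Lyapunov exponent is at most $-\beta$. By the contraction principle, each $\theta\in\Uset$ has a unique equilibrium $\lambda^*(\theta)$, and $\lambda^*$ is $L$-Lipschitz.

\head{(A2)} The cost $c$ is $L$-Lipschitz on $\Uset\times\R^N$, and $\|\Lambda_0-\lambda^*(0)\|\le L$.

\head{(A3)} On $\Uset$, the objective has an $L$-Lipschitz Hessian with $L^{-1}I\le\nabla^2\Gamma\le LI$. Its minimizer satisfies $\|\theta^*\|\le1$.

\head{(A4)} The functions $h$ and $c$ are $C^3$. Their derivatives of orders two and three are bounded by $L$ in operator norm.

\smallbreak
A plant is called \emph{Lipschitz} if it satisfies (A1)--(A3), and \emph{smooth} if it satisfies (A1)--(A4). The objective $\Gamma$ is regular in both cases.

\head{Algorithms}
An \emph{algorithm} assigns an input to each plant, and may use $d$, $L$ and $\beta$. It must be causal: if a second plant, driven by the input assigned to a first, gives the same output on $[0,t)$, then the two assigned inputs agree on $[0,t]$. This covers every well-posed QSA or ESC loop whose input stays in $\Uset$.

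An algorithm is \emph{sampled} if it reads $Y$ only at times $0=t_0<t_1<\cdots$ tending to infinity. After each reading it chooses $t_{k+1}$ and the input on $(t_k,t_{k+1}]$. There is no limit on the sampling rate.

An exponent $\kappa$ is \emph{achievable} for a class of plants if one sampled algorithm satisfies \eqref{e:goal} on the whole class, with a common $B$. The suprema of the achievable exponents for the two classes are denoted $\kappa_{\rm Lip}(d)$ and $\kappa_{\rm sm}(d)$.

\subsection{Main Results}

The first result concerns Lipschitz plants. Logarithms are natural.

\begin{theorem}[Lipschitz Plants]
\label{t:lip}
There are absolute constants $A$ and $d_0$ such that the following hold for $d\ge d_0$.
\itm{(i)} The exponent $(2\log d-A\log\log d)/d^2$ is achievable for Lipschitz plants.
\itm{(ii)} Let $\kappa=(2\log d+A\log\log d)/d^2$. For every algorithm, sampled or not, there is a Lipschitz plant with $N=d+1$ and quadratic $\Gamma$ for which
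\[
\sup_{t\ge0}\,e^{\kappa\beta t}\|U_t-\theta^*\|=\infty .
\]
\end{theorem}

In (ii) the function $h$ is fixed and may be revealed to the algorithm. Only the cost is unknown. It follows that no argument based on (A1)--(A3) alone can certify a larger exponent, whatever the gains, filters or probing signal. Assumption (A4) changes the answer.

\begin{theorem}[Smooth Plants]
\label{t:smooth}
The following hold for every $d\ge1$.
\itm{(i)} The exponent $1/(50d)$ is achievable for smooth plants.
\itm{(ii)} For every sampled algorithm and every $T>0$, there is a smooth plant with linear dynamics for which $\|U_T-\theta^*\|\ge\frac13e^{-\beta T/d}$.
\end{theorem}

In Theorem~\ref{t:smooth}~(ii) the plant, and its order, depend on $T$.

\subsection{Linear measurements of the Hessian}
\label{s:linear}

The main step toward Theorem~\ref{t:lip}~(ii) involves no dynamics. Let $\Sym$ be the space of symmetric $d\times d$ matrices with the Frobenius norm, and let
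\[
\mathcal B_\eta=\{H\in\Sym:\|H-I\|_F\le\eta\}.
\]
A \emph{scheme} evaluates linear functionals of an unknown $H\in\mathcal B_\eta$. Each functional is chosen deterministically from the earlier answers.

\begin{theorem}
\label{t:linear}
Fix $b\in\R^d\setminus\{0\}$ and $0<\eps<1/6$, and put $k=\lceil d/\eps^3\rceil$. Let $q$ be an integer with
\begin{equation}
0\le q\le(\tfrac12-3\eps)d^2-2d .
\label{e:qbound}
\end{equation}
If $\eta>0$ is sufficiently small, then for every scheme with at most $q$ measurements there are $H,H'\in\mathcal B_\eta$ that give the same answers and satisfy
\[
\|H^{-1}b-H'^{-1}b\|\ge\eta^{2k+2}.
\]
\end{theorem}

\begin{proof}
Constants $C$ and $c_0$ depend only on $d$ and $b$. Suppose that the conclusion fails along a sequence $\eta\to0$. By adding zero functionals, assume that each scheme makes exactly $q$ measurements.

\head{1. Generic answers.}
Consider $d$ polynomial maps of degree at most $d^2$ on a Euclidean ball of radius $\varrho$, with all dimensions bounded in terms of $d$. On the ball, the derivative of each map is at most $C/\varrho$ times its maximal norm. Moreover, there is a sub-ball of radius $c_0\varrho$ on which the norm of each map is at least $c_0$ times its maximum.

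To see this, rescale to $\varrho=1$, discard the zero maps, and normalize the others to have maximum one. The normalized maps form a compact set, so their derivatives are uniformly bounded. The product of their squared norms is a nonzero polynomial, so its maximum is uniformly positive. Take a sub-ball near a maximizer.

For a subspace $K\subset\Sym$ and $l\le d$, let $W_{K,l}(H)$ be the vector of $l\times l$ minors, in orthonormal bases, of the linear map
\[
K\ni F\mapsto FH^{-1}b\in\R^d .
\]
The map $H\mapsto(\det H)^lW_{K,l}(H)$ is a polynomial of degree at most $d^2$.

Start with $\mathcal A_0=\mathcal B_\eta$ and $K_0=\Sym$. Suppose that $\mathcal A_j$ is a ball in a translate of $K_j$. Choose a sub-ball $\mathcal A_j'$ as above for the $d$ polynomials associated with $K_j$. Answer measurement $j+1$ with its value at the center of $\mathcal A_j'$. Let $\mathcal A_{j+1}$ consist of the points of $\mathcal A'_j$ that give this answer, and let $K_{j+1}$ be the kernel of the functional within $K_j$.

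Let $H$ be the center of $\mathcal A_q'$ and let $x=H^{-1}b$. Then $H\in\mathcal A'_j$ for every $j$, and all radii are at least $\eta/C$. Since $\log\det$ has bounded derivative near $I$,
\begin{equation}
\|\partial_EW_{K_j,l}(H)\|\le C\eta^{-1}\|W_{K_j,l}(H)\|
\qquad\text{for all $j$, $l$ and unit $E\in K_j$.}
\label{e:generic}
\end{equation}

\head{2. Almost invariant subspaces.}
Let $K^0=\{F\in K_q:Fx=0\}$, so that
\begin{equation}
\dim K^0\ge\tfrac12d(d+1)-q-d .
\label{e:dimK}
\end{equation}
Fix $j$. Let $s_1\ge\dots\ge s_d$ be the singular values of $K_j\ni F\mapsto Fx$, let $u_1,\dots,u_d$ be its left singular vectors, and let $r$ be its rank. Take orthonormal $E_1,\dots,E_r\in K_j$, orthogonal to its kernel, with $E_ix=s_iu_i$. We claim that
\begin{equation}
s_i\,|u_l\tr FH^{-1}u_i|\le C\eta^{-1}s_l
\qquad\text{for $i\le r$, $l\le d$ and unit $F\in K^0$.}
\label{e:band}
\end{equation}
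Put $p=\min(l,r+1)$, so that $s_p=s_l$. Consider the minor with rows $u_1,\dots,u_{p-1},u_l$ and columns $E_1,\dots,E_{p-1},F$. At $H$ its matrix is $\operatorname{diag}(s_1,\dots,s_{p-1},0)$. The derivative of $H^{-1}b$ in the direction $E_i$ is $-s_iH^{-1}u_i$. The derivative of the minor in this direction is therefore
\[
-s_1\cdots s_{p-1}\,s_i\,u_l\tr FH^{-1}u_i .
\]
As $\|W_{K_j,p}(H)\|\le Cs_1\cdots s_p$, the claim follows from \eqref{e:generic}.

For an integer $a\ge1$, let $S_{a,j}$ be the span of those $u_i$ with $s_i\ge\eta^{2a}$. For unit vectors $u$ and unit $F\in K^0$,
\begin{equation}
\begin{aligned}
\operatorname{dist}(Fu,S_{a+1,j})&\le C\eta&&\text{if }u\in S_{a,j},\\
\operatorname{dist}(u,S_{a+1,j})&\le\eta^2&&\text{if }u\in S_{a,j'}\text{ with }j'\ge j .
\end{aligned}
\label{e:almost}
\end{equation}
The first bound follows from \eqref{e:band} and $\|H^{-1}-I\|\le C\eta$. For the second, write $u=Ex$ with $E\in K_{j'}\subset K_j$ and $\|E\|_F\le\eta^{-2a}$. The component of $Ex$ orthogonal to $S_{a+1,j}$ has norm at most $\eta^{2a+2}\|E\|_F$.

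\head{3. Choice of a level.}
Let $n_{a,j}=\dim S_{a,j}$. On $K_0=\Sym$ every singular value is at least $\|x\|/\sqrt2$, so $n_{a,0}=d$ for small $\eta$.

Also $n_{a,q}=0$ for $a\le k$. Otherwise there is a unit $E\in K_q$ with $\|Ex\|\ge\eta^{2k}$. The matrix $H'=H+(\eta/C)E\in\mathcal A'_q$ gives the same answers as $H$, and
\[
\|H'^{-1}b-x\|=(\eta/C)\|H'^{-1}Ex\|\ge\eta^{2k+2}
\]
for small $\eta$, contrary to assumption.

By interlacing, $n_{a,j}-n_{a,j+1}\in\{0,1\}$. So for each $a\le k$, the sequence $n_{a,0},\dots,n_{a,q}$ passes through every integer from $d$ to $0$.

Call $(a,j)$ \emph{crowded} if $n_{a+1,j}-n_{a,j}>\eps^2d$. Each $j$ belongs to at most $\eps^{-2}$ crowded pairs, and there are at most $d^2$ values of $j$. Hence some $a\le k$ belongs to at most $d^2/(\eps^2k)\le\eps d$ crowded pairs. Fix this $a$.

Put $w=\lfloor\eps d\rfloor+1$ and $\nu=\lfloor d/w\rfloor\le1/\eps$. There are indices $j_1<\dots<j_\nu$ such that no $(a,j_i)$ is crowded and
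\[
(\nu-i)w\le n_{a,j_i}<(\nu-i+1)w .
\]

\head{4. Counting dimensions.}
Pass to a subsequence along which the subspaces $K^0$, $S_{a,j_i}$ and $S_{a+1,j_i}$ have constant dimensions and converge. Denote the limits by $K^0$, $S_i$ and $S_i^+$. By \eqref{e:almost},
\[
FS_i\subset S_i^+\quad(F\in K^0),\qquad S_{i'}\subset S_i^+\quad(i'\ge i),
\qquad\dim S_i^+-\dim S_i\le\eps^2d .
\]
The spaces $V_i=S_i+\dots+S_\nu$ are nested, and $S_i\subset V_i\subset S_i^+$.

Each $F\in K^0$ vanishes as a bilinear form on $(S_i^+)^\perp\times S_i$. To make it vanish on $V_i^\perp\times V_i$ takes at most $(\dim S_i^+-\dim S_i)d\le\eps^2d^2$ further linear conditions. So the matrices in $K^0$ that preserve every $V_i$ have codimension at most $\nu\eps^2d^2\le\eps d^2$.

A symmetric matrix that preserves a subspace also preserves its orthogonal complement. These matrices are therefore block diagonal in a common orthonormal basis, with blocks of size at most $2w+\eps^2d$. It follows that
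\[
\dim K^0\le\eps d^2+\tfrac12d\,(2w+\eps^2d+1)<3\eps d^2+\tfrac32d .
\]
With \eqref{e:dimK} this gives $q>(\frac12-3\eps)d^2-2d$, contradicting \eqref{e:qbound}.
\end{proof}

The passage from Theorem~\ref{t:linear} to Theorem~\ref{t:lip}~(ii) is carried out in Appendix~\ref{a:lip}. Its outline is as follows.

\head{1.} If \eqref{e:goal} holds, then at time $t$ the input lies where $\nabla\Gamma=O(e^{-\kappa\beta t})$. A move changes $\Gamma$ by this factor less than it disturbs the state. So each useful measurement takes time about $\kappa t$.

\head{2.} While $t$ grows by a factor $d^{1+o(1)}$, there are then only about $\kappa^{-1}\log d$ useful measurements.

\head{3.} Over the same period the number of correct digits grows by the factor $d^{1+o(1)}$. By Theorem~\ref{t:linear} this requires about $d^2/2$ measurements.

\section{Examples}
\label{s:ex}

From here on, time is scaled so that $\beta=1$.

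\subsection{A plant with dry friction}
\label{s:friction}

Let $\Lambda=(Z,R)\in\R^d\times\R$ evolve according to
\begin{equation}
\ddt Z_t=2(U_t-Z_t),\qquad\ddt R_t=-R_t+\|U_t-Z_t\|,\qquad(Z_0,R_0)=(0,1),
\label{e:friction}
\end{equation}
with $Y_t=c(Z_t,R_t)$. One may think of $Z$ as the position of an actuator. Its motion generates heat $R$, which affects the sensor in an unknown way.

For two solutions, $V=\|Z-Z'\|+|R-R'|$ satisfies $\ddt V\le-V+3\|U-U'\|$ almost everywhere. So (A1) holds, and $\lambda^*(\theta)=(\theta,0)$.

Fix $b$ with $\|b\|=\frac12$. Let $\mathcal C$ be the set of Lipschitz functions $c$ on $\R^{d+1}$ such that, for some $H=H(c)\in\Sym$,
\[
c(\theta,0)=\tfrac12\theta\tr H\theta-b\tr\theta,\qquad\theta\in\Uset .
\]
These functions vanish at the origin, and $\mathcal C$ is complete in the metric $\Lip(c-c')$. In operator norm, $\|H(c)-H(c')\|\le\frac12\Lip(c-c')$.

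Let $c^\circ(z,r)=\frac12\|\bar z\|^2-b\tr\bar z$, where $\bar z$ is the projection of $z$ onto $\Uset$. If $c\in\mathcal C$ and $\Lip(c-c^\circ)\le\frac12$, then $\Lip(c)\le3$ and $\|H(c)-I\|\le\frac14$. Thus (A2) and (A3) hold, with $\theta^*=H(c)^{-1}b$. The plant in Theorem~\ref{t:lip}~(ii) is of this form.

\subsection{Linear model}
\label{s:linmodel}

Let $\mathcal G$ be the Hilbert space of kernels $g\colon[0,\infty)\to\R^d$ with norm given by $\|g\|^2=\int e^{2t}\|g(t)\|^2dt$. Let $\mathcal G_0$ consist of the products of $e^{-2t}$ with vector polynomials. It is dense in $\mathcal G$, by completeness of the Laguerre functions.

Each $g\in\mathcal G_0$ with $\|g\|\le1$ defines two smooth plants. Write $e^tg(t)=D\tr\ell(t)$, where the entries of $\ell$ form an orthonormal basis of $\{e^{-t}p(t):\deg p<n\}\subset L_2[0,\infty)$. Then $\|D\|\le1$. This space is invariant under differentiation, so $\ddt\ell=Q\tr\ell$ for a matrix $Q$. Integrating $\ddt(\ell\ell\tr)$ gives $Q+Q\tr=-\ell(0)\ell(0)\tr$. With zero initial state, set
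\begin{equation}
\ddt X=(Q-I)X+DU,\qquad\ddt W=-2W+\sqrt2\,\ell(0)\tr X,\qquad Y=\tfrac12\|U\|^2\pm W .
\label{e:linplant}
\end{equation}
When $U=0$,
\[
\ddt(\|X\|^2+W^2)=-2(\|X\|^2+W^2)-(\ell(0)\tr X-\sqrt2\,W)^2 ,
\]
and (A1) follows by linearity. Moreover $\ell(0)\tr X=g\tr*U$, so that
\begin{equation}
\Gamma(\theta)=\tfrac12\|\theta\|^2\pm v\tr\theta,\qquad\theta^*=\mp v,\qquad v=2^{-1/2}\int_0^\infty g(t)\,dt .
\label{e:v}
\end{equation}
Since $\|v\|\le\frac12$, assumptions (A2)--(A4) hold as well.

\subsection{Extremum seeking control}
\label{s:esc}

Consider a smooth plant. Its linearization at $(\theta,\lambda^*(\theta))$ has the transfer function
\[
[F_1(\theta,s),\dots,F_d(\theta,s)]=\partial_\theta c+\partial_\lambda c\,(sI-\partial_\lambda h)^{-1}\partial_\theta h .
\]
For $z>0$ and $a=1,\dots,d$, with $\imath=\sqrt{-1}$, define
\begin{equation}
\xi_t^a=\cos(a\sqrt z\,t),\qquad
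G_a(\theta,z)=\tfrac12\big[F_a(\theta,\imath a\sqrt z)+F_a(\theta,-\imath a\sqrt z)\big].
\label{e:G}
\end{equation}
Up to a constant factor, $G(\cdot,z)$ is the small-amplitude limit of the mean vector field $\bar g_0$ for classical ESC with this probing signal. Its root is in general biased, while $G(\cdot,0)=\nabla\Gamma$.

The algorithm runs in epochs. An epoch starts from an estimate $\theta_0$ with $\|\theta_0-\theta^*\|\le\varrho=e^{-n}$, and uses
\[
\delta=\varrho^{1/d},\qquad z_j=j\delta,\qquad\pi_i(z)=\prod_{l=1}^i(1-z/z_l).
\]
An \emph{experiment} at $(\theta,z)$ applies $U_t=\theta+\varrho^3\xi_t$ for time $6n+2d$, with $t$ measured from its start. Lemma~\ref{t:experiment} shows that it yields an estimate $\widehat G(\theta,z)$ of all $d$ components of $G(\theta,z)$, with error $O(\varrho^2)$. An epoch consists of $4d$ experiments.

\head{1.} Run experiments at $(\theta_0,z_j)$ for $j=1,\dots,d$. Call the results $\widehat G_j$, and put $\vartheta_j=\theta_0$ and $\Delta_j=0$.

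\head{2.} Run experiments at $(\theta_0+\varrho e_a,z_1)$ for $a=1,\dots,d$. Let $\widehat H$ be the matrix with columns $[\widehat G(\theta_0+\varrho e_a,z_1)-\widehat G_1]/\varrho$.

\head{3.} For $j=d+1,\dots,3d$, set
\begin{equation}
\vartheta_j=\theta_0+\sum_{i<j}\pi_i(z_j)\Delta_i,\qquad
\widehat G_j=\widehat G(\vartheta_j,z_j),\qquad
\Delta_j=-\widehat H^{-1}\sum_{l=1}^j(-1)^{l-1}\binom jl\widehat G_l .
\label{e:update}
\end{equation}

\head{4.} Return $\theta_0+\sum_j\Delta_j$.

\smallbreak
Experiment $j$ is not performed at the current estimate $\theta_0+\sum_{i<j}\Delta_i$. It is placed on the curve $z\mapsto\theta_0+\sum_{i<j}\pi_i(z)\Delta_i$, which passes through that estimate at $z=0$ and through each earlier $\vartheta_l$ at $z=z_l$. The last sum in \eqref{e:update} extrapolates along this curve to zero frequency. In this way earlier experiments remain useful after every update.

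\section{Conclusions}
\label{s:conc}

To optimize $d$ parameters of an unknown stable plant, the two timescales must be separated. The necessary and sufficient ratio is asymptotic to $d^2/(2\log d)$ for Lipschitz plants. It is of order $d$ for smooth plants, where the steady-state response to a mixture of sinusoids can be exploited.

Several questions remain.

\itm{$\triangle$} Theorem~\ref{t:smooth} leaves a factor of $50$ between the bounds. Does $d\,\kappa_{\rm sm}(d)$ converge, and to what limit?

\itm{$\triangle$} Both converses adapt the plant to a deterministic algorithm. Can randomization change either exponent?

\itm{$\triangle$} At accuracy $\varrho$, the proofs tolerate observation errors of order $\varrho^3$ for the first algorithm and $\varrho^6$ for the second. The best trade-off between speed and final accuracy under persistent noise is not determined here.

\appendix
\bigskip
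\centerline{\Large\bf Appendix}
\bigskip

Recall that $\beta=1$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $L$.

\section{Lipschitz Plants}
\label{a:lip}

Both algorithms begin with the same start-up phase.

\begin{lemma}
\label{t:start}
Suppose (A1)--(A3) hold. Then $\|\Lambda_t-\lambda^*(\theta)\|\le C$ for every input, every $t$ and every $\theta\in\Uset$. For each $\varrho>0$ there is a sampled procedure, with duration depending only on $(d,L,\varrho)$, that estimates $\theta^*$ and $\nabla^2\Gamma(\theta^*)$ with errors at most $\varrho$.
\end{lemma}

\begin{proof}
The bound follows from (A1), by comparison with the constant solution $\lambda^*(\theta)$. Holding the input at $\theta$ for time $s$ therefore returns $\Gamma(\theta)+O(e^{-s})$. Finite differences then give $\nabla\Gamma$ and $\nabla^2\Gamma$ on the unit ball to any prescribed accuracy. Gradient descent with step $1/L$, projected onto the unit ball, is a contraction with factor $1-L^{-2}$ and fixed point $\theta^*$. Finitely many sufficiently accurate steps complete the task.
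\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lip}~(i)]
Put
\[
\eps=1/\log d,\qquad P=\lceil\eps d\rceil,\qquad\alpha=P^{-1}\log(\eps^3d),\qquad\alpha'=\eps(1+\alpha)^{-P}.
\]
For large $d$ we have $0<\alpha\le1/(\eps^2d)=\eps e^{-\alpha P}<\alpha'$. Divide the pairs $a<a'$ of coordinates into $P$ groups whose sizes differ by at most one.

Let $n_i=(1+\alpha)^in_0$, with $n_0$ large. Use Lemma~\ref{t:start} with accuracy $e^{-n_0}$ to obtain $\theta_0$ and a stored Hessian estimate $\widehat H$.

Round $i$ starts from $\theta_i$ with $\|\theta_i-\theta^*\|\le\varrho:=e^{-n_i}$. First hold $\theta_i$ for time $n_i$. Then hold each of the points
\[
\theta_i,\qquad\theta_i\pm\varrho e_a\quad(a\le d),\qquad\theta_i+\varrho(e_a+e_{a'})\quad\big((a,a')\text{ in group }i\bmod P\big)
\]
for time $(1+\eps)n_i$, and read $Y$ at the end of each hold.

After the first hold, the state is within $O(\varrho)$ of $\lambda^*(\theta^*)$. By (A1) this remains true throughout the round. Each reading therefore equals the corresponding value of $\Gamma$ up to $O(\varrho^{2+\eps})$.

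Central differences give an estimate $\widehat\nabla$ of $\nabla\Gamma(\theta_i)$ with error $O(\varrho^{1+\eps})$. Second differences give the diagonal of $\nabla^2\Gamma(\theta^*)$, and its entries in the current group, with error $O(\varrho^\eps)$. Overwrite these entries of $\widehat H$, keeping it symmetric. No entry is more than $P$ rounds old, so
\[
\|\widehat H-\nabla^2\Gamma(\theta^*)\|\le Ce^{-\alpha'n_i}.
\]
Set $\theta_{i+1}=\theta_i-\widehat H^{-1}\widehat\nabla$. Since $\widehat\nabla=\nabla^2\Gamma(\theta^*)(\theta_i-\theta^*)+O(\varrho^{1+\eps})$ and $\alpha<\alpha'\le\eps$,
\[
\|\theta_{i+1}-\theta^*\|\le Ce^{-(1+\alpha')n_i}\le e^{-n_{i+1}}
\]
when $n_0$ is large enough. This completes the induction.

A round has at most $M=d^2/(2P)+2d+3$ holds. If $T_0$ is the start-up time, then round $i$ ends by time $T_0+n_i/\kappa$, where
\[
\kappa=\frac{\alpha}{(1+\eps)(1+\alpha)M}.
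\]
During the round, $\|U_t-\theta^*\|\le3e^{-n_i}$. Hence \eqref{e:goal} holds with this $\kappa$.

Finally, with absolute implied constants, $PM=\frac12d^2(1+O(\eps))$, $\alpha=O(\eps)$ and $\alpha P=\log d-3\log\log d$. Thus $\kappa=(2\log d-O(\log\log d))/d^2$.
\end{proof}

We turn to the converse, for the plant \eqref{e:friction}. Fix an algorithm and $\kappa\in(0,1)$. For a cost $c$, its \emph{run} is the trajectory $(Z_s,R_s)$ produced by the algorithm. Define
\[
\mathcal N(c,\tau,\gamma)=\{c'\in\mathcal C:\ \Lip(c'-c)\le\gamma,\ \ c'=c\text{ along the run of $c$ up to time }\tau\}.
\]
This set is closed. We use only sets contained in $\mathcal N^\circ=\mathcal N(c^\circ,0,\frac12)$, whose members are Lipschitz plants. By causality, all members of $\mathcal N(c,\tau,\gamma)$ receive the same input on $[0,\tau]$.

The first step is a Baire category argument.

\begin{lemma}
\label{t:baire}
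Suppose that $\sup_te^{\kappa t}\|U_t-\theta^*\|<\infty$ for each cost in $\mathcal N^\circ$. Then \eqref{e:goal} holds with a common $B$ on some set $\mathcal N(c_0,\tau,\gamma)\subset\mathcal N^\circ$ with $\gamma>0$.
\end{lemma}

\begin{proof}
Suppose not, and start from $\mathcal N^\circ$. Given $\mathcal N(c_i,\tau_i,\gamma_i)$, there are $c_{i+1}\in\mathcal N(c_i,\tau_i,\gamma_i/2)$ and a time $t$ with $e^{\kappa t}\|U_t-\theta^*\|>i$. Put $\tau_{i+1}=\max(t,\tau_i)$.

On $\mathcal N(c_{i+1},\tau_{i+1},\gamma_{i+1})$ the input $U_t$ is constant, and $\theta^*$ depends continuously on the cost. Choose $0<\gamma_{i+1}\le\gamma_i/2$ so small that the strict inequality holds throughout this set.

The resulting closed sets are nested and their diameters tend to zero. They have a common point, for which the supremum is infinite.
\end{proof}

Fix $c_0,\tau,\gamma$ and $B>0$ as in the lemma, and fix $0<\eps<1/6$. In the rest of this section, constants may depend on these, but not on the large parameter $m$. With $H_0=H(c_0)$, put
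\[
\eta=e^{-m},\qquad\mathcal H=H_0^{1/2}\mathcal B_\eta H_0^{1/2},\qquad\mu(s)=(1-\eps)\kappa s+\eps m/2 .
\]
The next lemma shows that the entire output record reveals no more about the Hessian than a few values of the objective.

\begin{lemma}
\label{t:hide}
The following holds for all sufficiently large $m$. Let $c\in\mathcal N(c_0,\tau,\gamma/2)$ with $H=H(c)\in\mathcal H$. Let $t\ge\tau$ and $0=s_0<\dots<s_j\le s_{j+1}=t$. Suppose that the run of $c$ satisfies
\begin{equation}
\|Z_s-Z_{s_i}\|\le2e^{\mu(s_i)}R_s,\qquad s_i\le s\le s_{i+1},\quad0\le i\le j .
\label{e:anchor}
\end{equation}
Let $\mathcal S$ be the set of $H'\in\mathcal H$ with $Z_{s_i}\tr(H'-H)Z_{s_i}=0$ for all $i\le j$. Then for each $H'\in\mathcal S$:
\itm{(i)} $\|H'^{-1}b-H^{-1}b\|\le2Be^{-\kappa t}$.
\itm{(ii)} There is $c'\in\mathcal N(c,t,Ce^{-\eps m/2})$ with $H(c')=H'$.
\end{lemma}

\begin{proof}
Write $\theta^*=H^{-1}b$. Suppose first that $H'\in\mathcal S$ satisfies
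\begin{equation}
\|H'^{-1}b-\theta^*\|\le3Be^{-\kappa t}.
\label{e:boot}
\end{equation}
Let $f(\theta)=\frac12\theta\tr(H'-H)\theta$. Then $\|\nabla f\|\le C\eta$ on $\Uset$, and
\[
\nabla f(\theta)=(H'-H)(\theta-\theta^*)+H'(\theta^*-H'^{-1}b).
\]
By \eqref{e:goal} and \eqref{e:friction}, $\|Z_s-\theta^*\|\le(1+2B)e^{-\kappa s}$. Let $s\in[s_i,s_{i+1}]$. On the segment from $Z_{s_i}$ to $Z_s$ we then have
\[
\|\nabla f\|\le C\min(e^{-m},e^{-\kappa s_i})\le Ce^{-\eps m-(1-\eps)\kappa s_i}=Ce^{-\eps m/2}e^{-\mu(s_i)} .
\]
Since $f(Z_{s_i})=0$, the bound \eqref{e:anchor} gives $|f(Z_s)|\le Ce^{-\eps m/2}R_s$. Consequently, for $\theta\in\Uset$ and $s\le t$,
\[
|f(\theta)|\le|f(Z_s)|+C\eta\|\theta-Z_s\|\le Ce^{-\eps m/2}\,\|(\theta,0)-(Z_s,R_s)\| .
\]

Consider the function equal to $f$ on $\Uset\times\{0\}$, and to zero along the run up to time $t$. These two sets are disjoint, because $R_s\ge e^{-s}$. The last display shows that this function is $Ce^{-\eps m/2}$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \cite{McShane}. Adding such an extension to $c$ gives a cost $c'$ as in (ii).

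For large $m$ we have $c'\in\mathcal N(c_0,\tau,\gamma)$. So $c$ and $c'$ both satisfy \eqref{e:goal}, and they have the same $U_t$. This gives (i).

We have shown that \eqref{e:boot} implies (i) and (ii). The continuous function $H'\mapsto\|H'^{-1}b-\theta^*\|$ therefore takes no value in $(2Be^{-\kappa t},3Be^{-\kappa t}]$ on $\mathcal S$. It vanishes at $H$, and $\mathcal S$ is convex. Hence \eqref{e:boot} holds on all of $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lip}~(ii)]
Suppose that the supremum is finite for every cost in $\mathcal N^\circ$, so that both lemmas apply. Let $k=\lceil d/\eps^3\rceil$ and $T=(2k+3)m/\kappa$. We use the algorithm to build a scheme that measures an unknown $H\in\mathcal H$.

Start with $c_0$ and $s_0=0$. Given $c_j$ and $s_j$, follow the run of $c_j$ and set
\[
s_{j+1}=\inf\{s>s_j:\ \|Z_s-Z_{s_j}\|\ge2e^{\mu(s_j)}R_s\}.
\]
Stop if $s_{j+1}\ge T$. Otherwise measure $Z_{s_{j+1}}\tr HZ_{s_{j+1}}$, and select by a fixed rule a matrix $H_{j+1}\in\mathcal H$ consistent with all answers so far. Apply Lemma~\ref{t:hide}~(ii) with $t=s_{j+1}$; the condition at $s_0$ is automatic, since $Z_0=0$. It provides a cost $c_{j+1}$ with $H(c_{j+1})=H_{j+1}$, whose run agrees with that of $c_j$ up to time $s_{j+1}$.

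We count the measurements. By \eqref{e:friction}, for $s'<s$,
\[
\|Z_s-Z_{s'}\|\le2\int_{s'}^s\|U_v-Z_v\|\,dv\le2e^{s-s'}R_s .
\]
Hence $s_{j+1}-s_j\ge\mu(s_j)$, which gives $\mu(s_{j+1})\ge(1+(1-\eps)\kappa)\mu(s_j)$. Also $\mu(T)/\mu(0)\le1+(4k+6)/\eps$. The number of measurements is therefore at most
\begin{equation}
q=\left\lfloor\frac{\log(1+(4k+6)/\eps)}{\log(1+(1-\eps)\kappa)}\right\rfloor ,
\label{e:count}
\end{equation}
which does not depend on $m$.

This also justifies each use of Lemma~\ref{t:hide}. For large $m$, both $T$ and $s_1\ge\eps m/2$ exceed $\tau$, and inductively $\Lip(c_j-c_0)\le qCe^{-\eps m/2}\le\gamma/2$.

Apply Lemma~\ref{t:hide}~(i) to the last cost, with $t=T$. Any $H,H'\in\mathcal H$ that give the same answers satisfy
\[
\|H^{-1}b-H'^{-1}b\|\le4Be^{-\kappa T}=4B\eta^{2k+3}.
\]
Substitute $H=H_0^{1/2}\widetilde HH_0^{1/2}$. We obtain a scheme on $\mathcal B_\eta$ that determines $\widetilde H^{-1}H_0^{-1/2}b$ to within $C\eta^{2k+3}$, for every small $\eta$. By Theorem~\ref{t:linear},
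\[
q>(\tfrac12-3\eps)d^2-2d .
\]
Now take $\eps=1/\log d$. With absolute implied constants, the numerator in \eqref{e:count} is $\log d+O(\log\log d)$. It follows that $\kappa\le(2\log d+O(\log\log d))/d^2$. This is a contradiction when $A$ and $d_0$ are large enough.
\end{proof}

\section{Smooth Plants}
\label{a:smooth}

Part (i) of Theorem~\ref{t:smooth} follows from two lemmas and a proposition. Throughout, $\varrho=e^{-n}$ is sufficiently small in terms of $d$ and $L$.

\begin{lemma}
\label{t:G}
Suppose (A1)--(A4) hold. For $\|\theta\|<2$, the function $G(\theta,\cdot)$ in \eqref{e:G} is holomorphic on a neighborhood of the disk $|z|\le1/(4d^2)$. On this disk, $G$ and its first two derivatives in $\theta$ are bounded by $C$. Moreover, $G(\theta,0)=\nabla\Gamma(\theta)$.
\end{lemma}

\begin{proof}
Let $J=\partial_\lambda h(\theta,\lambda^*(\theta))$. Linearizing (A1) in the initial state gives $\|e^{Jt}\|\le Le^{-t}$. Hence $\|(sI-J)^{-1}\|\le L/(1+\operatorname{Re}s)$ for $\operatorname{Re}s>-1$. Applying (A1) to two constant inputs from a common state, and letting $t\downarrow0$, gives $\|\partial_\theta h\|\le L$.

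Differentiate $h(\theta,\lambda^*(\theta))=0$ twice. This gives $\partial_\theta\lambda^*=-J^{-1}\partial_\theta h$, and shows that the first two derivatives of $\lambda^*$ are bounded by $C$. By (A4), the same holds for the first two derivatives in $\theta$ of $J$, $\partial_\theta h$, $\partial_\lambda c$ and $\partial_\theta c$, evaluated at equilibrium.

The bounds for $F_a$ on $|s|\le\frac12$ follow by differentiating the resolvent. They pass to $G_a$, because the even part of $F_a(\theta,\cdot)$ is holomorphic in $s^2$. The last assertion is the chain rule.
\end{proof}

\begin{lemma}
\label{t:experiment}
Let $\|\theta\|\le3/2$ and $\delta\le z\le1/(4d^2)$. An experiment at $(\theta,z)$ yields, from $2d+1$ samples, a vector $\widehat G(\theta,z)=G(\theta,z)+O(\varrho^2)$.
\end{lemma}

\begin{proof}
Put $\omega=\sqrt z$. Let $\lambda^*(\theta)+x_t$ be the solution with the same input and with $x_0=0$. By (A1) and Lemma~\ref{t:start}, it differs from the true state by $O(e^{-t})$, and $x_t=O(\varrho^3)$. By (A4),
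\[
\ddt x_t=Jx_t+\varrho^3\,\partial_\theta h\,\xi_t+O(\varrho^6).
\]
Variation of constants and a Taylor expansion of $c$ give, for $t\ge6n$,
\[
Y_t=\sum_{a=-d}^dy_ae^{\imath a\omega t}+O(\varrho^6),
\]
where $y_0=\Gamma(\theta)$ and $y_a=\overline{y_{-a}}=\frac12\varrho^3F_a(\theta,\imath a\omega)$ for $a\ge1$.

Since $2d\omega\le1$, the $2d+1$ points $e^{\imath a\omega}$ are separated by at least $2\omega/\pi$. Let $\sum_{l=0}^{2d}p_{al}\zeta^l$ be the Lagrange polynomial equal to one at $e^{\imath a\omega}$ and zero at the other points. Its product form gives
\[
\sum_l|p_{al}|\le(\pi/\omega)^{2d}\le C\delta^{-d}=C/\varrho .
\]
Therefore
\[
e^{-6n\imath a\omega}\sum_{l=0}^{2d}p_{al}\,Y_{6n+l}=y_a+O(\varrho^5).
\]
Take the real part and multiply by $2\varrho^{-3}$ to obtain component $a$ of $\widehat G(\theta,z)$.
\end{proof}

\begin{proposition}
\label{t:epoch}
Suppose that $\|\theta_0-\theta^*\|\le\varrho$. Throughout the epoch of Section~\ref{s:esc}, $\|U_t-\theta^*\|\le C\varrho$. The estimate returned has error at most $C\varrho^2$.
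\end{proposition}

\begin{proof}
Let $M(z)=\partial_\theta G(\theta_0,z)$ and $H=M(0)=\nabla^2\Gamma(\theta_0)$. The two lemmas give
\[
\widehat H=M(\delta)+O(\varrho)=H+O(\delta).
\]
For a function $f$ of $z$, let
\[
\mathcal I_jf=\sum_{l=1}^j(-1)^{l-1}\binom jlf(z_l).
\]
This is the value at zero of the polynomial interpolating $f$ at $z_1,\dots,z_j$. If $f$ is holomorphic and bounded by $C$ on the disk of Lemma~\ref{t:G}, then, with $\pi_0=1$,
\begin{equation}
\mathcal I_j[\pi_if]=f(0)+O(\delta^{j-i}),\qquad0\le i<j\le3d .
\label{e:interp}
\end{equation}
Indeed, let $p$ interpolate $f$ at $z_{i+1},\dots,z_j$. Then $\pi_ip$ has degree less than $j$ and interpolates $\pi_if$ at all $j$ nodes, so the left side equals $p(0)$. At these nodes, $f$ differs by $O(\delta^{j-i})$ from its Taylor polynomial of degree $j-i-1$. The Lagrange weights at zero do not depend on $\delta$, and \eqref{e:interp} follows.

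Let $x_j=\theta_0+\sum_{i<j}\Delta_i$ and $\sigma=\sqrt\delta$, so that $\varrho=\sigma^{2d}$. We show by induction that
\begin{equation}
\|x_j-\theta^*\|\le C\varrho\,\sigma^{j-d-1},\qquad d+1\le j\le3d+1 .
\label{e:induct}
\end{equation}
The constant may increase at each of the $2d$ steps. The case $j=d+1$ is the hypothesis.

Suppose that \eqref{e:induct} holds up to an index $j\le3d$. Then $\|\Delta_i\|\le C\varrho\sigma^{i-d-1}$ for $d<i<j$. Since $|\pi_i(z_l)|\le C$, we have $\|\vartheta_l-\theta_0\|\le C\varrho$ for $l\le j$. Since $\pi_i(z_l)=0$ for $i\ge l$, the two lemmas give
\[
\widehat G_l=G(\theta_0,z_l)+\sum_{i<j}\pi_i(z_l)M(z_l)\Delta_i+O(\varrho^2),\qquad l\le j .
\]
Apply \eqref{e:interp} to each term, and use $\nabla\Gamma(\theta_0)=H(\theta_0-\theta^*)+O(\varrho^2)$:
\[
\sum_{l=1}^j(-1)^{l-1}\binom jl\widehat G_l
=H(x_j-\theta^*)+O\Big(\delta^j+\sum_{d<i<j}\delta^{j-i}\|\Delta_i\|+\varrho^2\Big).
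\]
Each error term is $O(\varrho\sigma^{j-d})$, because
\[
\delta^j=\varrho\sigma^{2(j-d)},\qquad
\delta^{j-i}\|\Delta_i\|\le C\varrho\sigma^{j-d}\sigma^{j-i-1},\qquad
\varrho^2=\varrho\sigma^{2d}.
\]
It follows that
\[
x_{j+1}-\theta^*=(I-\widehat H^{-1}H)(x_j-\theta^*)+O(\varrho\sigma^{j-d}).
\]
As $I-\widehat H^{-1}H=O(\sigma^2)$, this proves \eqref{e:induct} for $j+1$.

The case $j=3d+1$ is the error bound. All base points lie within $C\varrho$ of $\theta^*$ and the probing amplitude is $\varrho^3$, which gives the bound on $U_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}~(i)]
Let $n_i=1.96^in_0$, and start from Lemma~\ref{t:start} with accuracy $e^{-n_0}$. Take $n_0$ large. By Proposition~\ref{t:epoch}, an epoch that starts with error at most $e^{-n_i}$ ends with error at most $e^{-n_{i+1}}$. Its duration is $4d(6n_i+2d)\le24.4\,d\,n_i$.

If $T_0$ is the start-up time, then epoch $i$ ends by time
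\[
T_0+24.4\cdot\tfrac{1.96}{0.96}\,d\,n_i\le T_0+50\,d\,n_i .
\]
During this epoch $\|U_t-\theta^*\|\le Ce^{-n_i}$. This is \eqref{e:goal} with $\kappa=1/(50d)$.
\end{proof}

Part (ii) requires a kernel with a large static gain that is invisible to a given input.

\begin{lemma}
\label{t:kernel}
For every input $U$ and every $T>0$, there is $g\in\mathcal G$ with $\|g\|\le1$ such that $g\tr*U=0$ on $[0,T]$ and $\|\int g\|\ge2^{-1/2}e^{-T/d}$.
\end{lemma}

\begin{proof}
Suppose first that $U$ equals $u_l$ on $[l\tau,(l+1)\tau)$ for each $l$, where $\tau=T/n$ for an integer $n$. Let $\phi(t)=\sqrt2\,e^{-2t}\mathbf 1\{t\ge0\}$ and $\psi=\phi*\mathbf 1_{[0,\tau)}$. A kernel $g=\sum_lv_l\,\phi(\cdot-l\tau)$ has the response
\[
g\tr*U=\sum_ly_l\,\psi(\cdot-l\tau),\qquad y_l=\sum_{i\le l}v_i\tr u_{l-i} .
\]

Start from the kernels $g^a=\phi\,e_a$, $a=1,\dots,d$. Then $\sum_a\|g^a\|^2=d$, and the matrix $V$ with columns $\int g^a$ has determinant $2^{-d/2}$.

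Suppose that the coefficients of index less than $l$ vanish in all $d$ responses. Recombine the kernels by an orthogonal matrix, so that only the first can have $y_l\ne0$. This changes neither $\sum_a\|g^a\|^2$ nor $|\det V|$. Then replace $g^1$ by $e^{-\tau}g^1(\cdot-\tau)$. Its norm is unchanged, $|\det V|$ is multiplied by $e^{-\tau}$, and the coefficients of index at most $l$ now all vanish.

After $n$ steps every response vanishes on $[0,T]$, and
\[
\sum_a\Big\|\int g^a\Big\|^2\ge d\,|\det V|^{2/d}=\tfrac12e^{-2T/d}\sum_a\|g^a\|^2 .
\]
One of the kernels, once normalized, has the required properties.

For general $U$, approximate it in $L_2[0,T]$ by step inputs and take a weak limit point of the resulting kernels. The map $g\mapsto\int g$ is weakly continuous, and the convolutions converge at each $t\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}~(ii)]
Run the algorithm on the plant \eqref{e:linplant} with $g=0$. Let $U$ be the input, and let $t_0,\dots,t_p$ be the sampling times in $[0,T]$. The conditions
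\[
\int_0^{t_i}e^{-2(t_i-s)}(g\tr*U)(s)\,ds=0,\qquad i\le p,
\]
define a closed subspace of $\mathcal G$ of finite codimension. It contains the kernel of Lemma~\ref{t:kernel}. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So there is $g\in\mathcal G_0$ that satisfies these conditions, with $\|g\|\le1$ and $\|\int g\|\ge\frac12e^{-T/d}$.

For the two plants \eqref{e:linplant} built from $g$, the input $U$ gives $W_{t_i}=0$ for every $i$. The algorithm therefore applies $U$ to both of them on $[0,T]$. By \eqref{e:v} their optimizers are $\pm v$, with $\|v\|\ge\frac13e^{-T/d}$. One of these is at distance at least $\|v\|$ from $U_T$.
\end{proof}

\end{document}
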